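# A Sharp Lower Bound for Quadratic-form Optimal Transport with the Shorter-side Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang asked for the minimizers of quadratic-form optimal transport (QOT) on the real line with cost function $\min\{|x-x'|,|y-y'|\}$. For marginals $\mu,\nu$ with finite variances, we bound the transport cost from below by their variances and Gini mean differences. Our main result determines when this bound is attained for symmetric unimodal marginals: both must be supported within distance $R=(3\operatorname{Var}\mu+3\operatorname{Var}\nu)^{1/2}$ of their centers. The minimizers are then exactly the couplings for which $X+Y$ and $X-Y$ are uniform on intervals of length $2R$. As a consequence, we characterize the pairs of symmetric unimodal laws that arise as the sum and difference of two standard uniform random variables. Neither symmetry nor unimodality can be dropped, and no single copula is optimal for all marginals. When the support condition fails we obtain only bounds, which differ by less than 1% for standard normal marginals.

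**MSC classification 2020**: 49Q22; 62H05; 60E15

## 1 Introduction

Let $\Pi(\mu,\nu)$ be the set of couplings of two probability measures $\mu,\nu$ on $\mathbb R$. The quadratic-form optimal transport (QOT) problem of Wang and Zhang (2025) is

$$
\text{to minimize}\quad \mathbb E[c(X,Y,X',Y')]\qquad\text{subject to}\quad \pi\in\Pi(\mu,\nu),
$$

where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. Their central example is the rectangular cost $|x-x'||y-y'|$. Its unique minimizer, for all integrable marginals, is the diamond transport $\pi_{\rm dia}$, whose copula is uniform on $\{|u-1/2|+|v-1/2|=1/2\}$.

**Inequality in both resources.** Regard $(x,y)$ as the amounts of two resources held by an individual. Suppose that a planner counts two individuals as unequal only to the extent that they differ in both resources. The area of the rectangle spanned by $(x,y)$ and $(x',y')$ is then replaced by its shorter side, and the problem becomes

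$$
\text{to minimize}\quad \mathcal J(\pi):=\mathbb E\big[\min\{|X-X'|,|Y-Y'|\}\big]\qquad\text{subject to}\quad \pi\in\Pi(\mu,\nu). \tag{1.1}
$$

We call this the *shorter-side cost*. For integrable marginals, (1.1) is equivalent to maximizing the $(1,1)$-Gromov–Wasserstein transport cost $\mathbb E\big||X-X'|-|Y-Y'|\big|$.

Problem (1.1) is posed as open in Wang and Zhang (2025, Section 7 and Appendix D). The later diamond theorems of Wang and Zhang (2026, Theorems 2–4) need a cost that is either a twice differentiable function of the two distances or of product form, so they do not cover it. In fact, the diamond transport is the wrong answer even in the simplest case.

**Example 1.** Let $\mu=\nu=\mathrm U(0,1)$. The diamond transport has cost $5/24\approx0.208$, and the independent coupling has the smaller cost $1/5$. The lower bound of Wang and Zhang (2025, Proposition 5) is $(\sqrt2-1)/3\approx0.138$. We will see that the minimum is $(2-\sqrt2)/3\approx0.195$.

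Write $G(\mu)=\mathbb E|X-X'|$ for the Gini mean difference. For marginals with finite variances, we show that

$$
\mathcal J(\pi)\ \ge\ \mathcal L(\mu,\nu):=G(\mu)+G(\nu)-\frac{2R}{3},\qquad R:=\sqrt{3\operatorname{Var}\mu+3\operatorname{Var}\nu}. \tag{1.2}
$$

The inequality is a short consequence of the extremal property of the uniform law found by Plackett (1947). The difficulty lies in deciding whether it can be improved. Equality requires one planar law to have four prescribed projections: $X\sim\mu$, $Y\sim\nu$, and uniform laws for both $X+Y$ and $X-Y$. Our main result, Theorem 2, says that for symmetric unimodal marginals the only obstruction is the size of the supports. Table 1 lists some consequences.

| Marginals | Optimal cost | Minimizers | Location |
|---|---|---|---|
| finite variances | at least $\mathcal L(\mu,\nu)$ | | Theorem 1 |
| symmetric unimodal about $0$, supported in $[-R,R]$ | $\mathcal L(\mu,\nu)$ | exactly those with $X\pm Y\sim\mathrm U(-R,R)$ | Theorem 2 |
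| $\mathrm U(-a,a)$ and $\mathrm U(-b,b)$ | $\frac23\big(a+b-\sqrt{a^2+b^2}\big)$ | include the circular transport | Example 2 |
| both triangular on $[-1,1]$ with mode $0$ | $4/15$ | include a uniform law on a solid square | Example 2 |
| both $\mathrm N(0,1)$ | in $[0.626,0.632]$ | not determined | Example 4 |

*Table 1: Results for the shorter-side cost.*

Several earlier results are close to Theorem 2. For two uniform marginals, a suitable coupling comes from Archimedes' theorem on the sphere; its copula is studied by Perlman and Wellner (2011). Planar measures with uniform projections in several directions also appear in work on the plank problem (Gardner, 1988).

For three projections, the existence question is that of joint mixability (Wang and Wang, 2016). In particular, Mao, Wang and Wang (2019) showed that every unimodal density on $[0,2]$ with mean $1$ is the density of a sum of two $\mathrm U(0,1)$ random variables. In the symmetric case, Corollary 3 below prescribes the sum and the difference simultaneously. Our proof starts from the separation argument of Strassen (1965) and a reduction to step densities, a device also used for joint mixability by Zimin (2020). The new ingredient is the treatment of the step densities in Lemmas 4 and 7.

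Section 2 fixes the notation, and Section 3 proves the lower bound. Section 4 contains the main result, and Section 5 examines its limits. Section 6 concludes. The technical lemmas are proved in Appendix A.

## 2 Framework

Throughout, $\mu$ and $\nu$ have finite variances and are not both degenerate, so $R>0$. Since (1.1) is translation invariant, we assume that both have mean $0$. For a random variable $Z$, we write $F_Z$ for its cdf and $G(Z)$ for the Gini mean difference of its law.

The identity $\min\{|a|,|b|\}=|a|+|b|-(|a+b|+|a-b|)/2$ gives the following.

**Fact 1.** If $(X,Y)\sim\pi\in\Pi(\mu,\nu)$, then
$$
\mathcal J(\pi)=G(\mu)+G(\nu)-\tfrac12G(X+Y)-\tfrac12G(X-Y).
$$

A law is *unimodal* if its cdf is convex to the left of some point and concave to the right of it. An atom at that point is allowed. By Khinchine's theorem (see Dharmadhikari and Joag-Dev, 1988, Chapter 1), $\mu$ is symmetric unimodal about $0$ if and only if it is the law of $\sqrt S\,W$, where $S\ge0$ and $W\sim\mathrm U(-1,1)$ are independent. In this case $\mathbb E[S]=3\operatorname{Var}\mu$, and $\mu$ is supported in $[-1,1]$ if and only if $S\le1$ almost surely.

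Let $(W_1,W_2,W_3)$ be uniform on the unit sphere of $\mathbb R^3$. We call the copula of $(W_1,W_2)$ the *circular copula*, and the coupling of $\mu,\nu$ that it induces the *circular transport* $\pi_{\rm cir}$. Archimedes' theorem states that $W_1\sim\mathrm U(-1,1)$. Rotation invariance then gives the next fact.

**Fact 2.** For $a,b\in\mathbb R$, the random variable $aW_1+bW_2$ has the law of $\sqrt{a^2+b^2}\,W$.

## 3 A general lower bound

We prove (1.2) with an additional term for the mass outside $[-R,R]$. Let $k(z)=(|z|-R)_+^2$.

**Theorem 1.** *Suppose that $\mu,\nu$ have mean $0$ and finite variances. For every $\pi\in\Pi(\mu,\nu)$,*
$$
\mathcal J(\pi)\ge\mathcal L(\mu,\nu)+\frac1R\left(\int k\,\mathrm d\mu+\int k\,\mathrm d\nu\right). \tag{3.1}
$$
*Moreover, $\mathcal J(\pi)=\mathcal L(\mu,\nu)$ if and only if $X+Y$ and $X-Y$ both have law $\mathrm U(-R,R)$ under $\pi$.*

*Proof.* Let $Z$ have finite variance, and let $U\sim\mathrm U(-R,R)$ be independent of $Z$. From $\mathbb E|Z-U|=\int(F_Z+F_U-2F_ZF_U)$ and the analogous formulas for $G(Z)$ and $G(U)$, we get
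$$
2\,\mathbb E|Z-U|-G(Z)-G(U)=2\int(F_Z-F_U)^2.
$$
Since $G(U)=2R/3$ and $\mathbb E|z-U|=(z^2+R^2-k(z))/(2R)$, it follows that
$$
G(Z)=\frac R3+\frac{\mathbb E[Z^2]-\mathbb E[k(Z)]}{R}-2\int(F_Z-F_U)^2.
$$
Apply this to $Z=X+Y$ and $Z=X-Y$, whose second moments add up to $2R^2/3$. Fact 1 yields
$$
\mathcal J(\pi)-\mathcal L(\mu,\nu)=\frac{\mathbb E[k(X+Y)+k(X-Y)]}{2R}+\int(F_{X+Y}-F_U)^2+\int(F_{X-Y}-F_U)^2.
$$
This proves the statement on equality.

For (3.1), it remains to check that $k(x+y)+k(x-y)-2k(x)-2k(y)\ge0$. This function is even in each variable and vanishes on the axes. On $\mathbb R_+^2$, its mixed derivative is $k''(x+y)-k''(|x-y|)\ge0$ almost everywhere, and the claim follows by integration. ∎

## 4 Symmetric unimodal marginals

### 4.1 When the bound is attained

**Theorem 2.** *Suppose that $\mu,\nu$ are symmetric unimodal about $0$ with finite variances. Then some $\pi\in\Pi(\mu,\nu)$ satisfies $\mathcal J(\pi)=\mathcal L(\mu,\nu)$ if and only if*
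$$
\mu([-R,R])=\nu([-R,R])=1. \tag{4.1}
$$
*In that case, the minimizers of (1.1) are exactly the couplings under which $X+Y$ and $X-Y$ both have law $\mathrm U(-R,R)$.*

The existence statement can be phrased without reference to transport.

**Corollary 3.** *Suppose that $\mu,\nu$ are symmetric unimodal about $0$. There exist $U,V\sim\mathrm U(-1,1)$ with $U+V\sim\mu$ and $U-V\sim\nu$ if and only if $\mu,\nu$ are supported in $[-2,2]$ and $\operatorname{Var}\mu+\operatorname{Var}\nu=4/3$.*

*Proof.* Necessity follows from $|U\pm V|\le2$ and the parallelogram law. For sufficiency, apply Theorem 2 with $R=2$, and set $U=(X+Y)/2$ and $V=(X-Y)/2$. ∎

**Example 2.** Condition (4.1) is easy to check.

(i) Let $\mu=\mathrm U(-a,a)$ and $\nu=\mathrm U(-b,b)$. Then $R=\sqrt{a^2+b^2}$, and the optimal cost is $2(a+b-R)/3$. By Fact 2, $\pi_{\rm cir}$ is a minimizer.

(ii) Let $\mu=\mathrm U(-a,a)$, and let $\nu$ be any symmetric unimodal law on $[-a,a]$. Then $R\ge a$, so (4.1) holds.

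(iii) Let $\mu,\nu$ have symmetric concave densities on $[-1,1]$. The difference between such a density and $1-|x|$ is concave on $[0,1]$, has integral zero there, and is nonnegative at $1$. It can therefore change sign only from negative to positive, so each variance is at least $1/6$ and (4.1) holds. If both densities equal $1-|x|$, the uniform law on $\{|x|+|y|\le1\}$ is a minimizer, with cost $4/15$.

(iv) Let $\mu=\nu$ be $\mathrm{Beta}(\alpha,\alpha)$ rescaled to $[-1,1]$, where $\alpha\ge1$. The variance is $1/(2\alpha+1)$, so the bound (1.2) is attained if and only if $\alpha\le5/2$.

**Remark 1.** The minimizer need not be unique. In Example 2(i), the density of $\pi_{\rm cir}$ is bounded away from zero on a solid ellipse. Let $\chi$ be smooth and compactly supported in its interior. Adding a small multiple of $\partial_x\partial_y(\partial_x^2-\partial_y^2)\chi$ to the density changes none of the laws of $X$, $Y$, $X+Y$ and $X-Y$.

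### 4.2 Proof of the main result

For general marginals we obtain the coupling by duality. Call a triple $(\varphi,\psi,\theta)$ of even polynomials *admissible* if
$$
\varphi(x)+\psi(y)\ge\frac{\theta(x+y)+\theta(x-y)}2,\qquad x,y\in[-1,1]. \tag{4.2}
$$
Admissibility is preserved when $\varphi$ and $\psi$ are exchanged. Define the polynomials
$$
\Phi(s)=\mathbb E[\varphi(\sqrt s\,W)],\qquad\Psi(s)=\mathbb E[\psi(\sqrt s\,W)],\qquad\Theta(s)=\mathbb E[\theta(\sqrt s\,W)].
$$
Evaluating (4.2) at $(\sqrt s\,W_1,\sqrt t\,W_2)$, taking expectations and using Fact 2, we get
$$
\Phi(s)+\Psi(t)\ge\Theta(s+t),\qquad s,t\in[0,1]. \tag{4.3}
$$
The main step is to allow a mixture of two uniform laws in one coordinate.

**Lemma 4.** *Let $(\varphi,\psi,\theta)$ be admissible. If $s_1,s_2,t,p\in[0,1]$ satisfy $ps_1+(1-p)s_2+t=1$, then*
$$
p\,\Phi(s_1)+(1-p)\Phi(s_2)+\Psi(t)\ge\Theta(1).
$$

Lemma 4 is proved in Appendix A.

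*Proof of Theorem 2.* Theorem 1 gives the necessity of (4.1) and, once the bound is attained, the description of the minimizers. Now assume (4.1), and scale so that $R=1$.

Let $\mathcal S$ be the set of probability measures on $[-1,1]^2$ that are invariant under a change of sign of either coordinate. Under any $\rho\in\mathcal S$, the variables $X+Y$ and $X-Y$ have the same law. The triples formed by the laws of $X$, $Y$ and $X+Y$ under $\rho\in\mathcal S$ make up a convex, weakly compact set $\mathcal K$. It suffices to show that $(\mu,\nu,\mathrm U(-1,1))\in\mathcal K$.

Suppose otherwise. The Hahn–Banach theorem gives continuous functions $\varphi,\psi$ on $[-1,1]$ and $\theta$ on $[-2,2]$ such that, after adding a constant to $\varphi$,
$$
\int\varphi\,\mathrm d\mu+\int\psi\,\mathrm d\nu-\mathbb E[\theta(W)]<0<\min_{\rho\in\mathcal S}\int\big(\varphi(x)+\psi(y)-\theta(x+y)\big)\,\mathrm d\rho.
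$$
All the one-dimensional laws involved are symmetric, so we may take the functions to be even. By uniform approximation, we may take them to be even polynomials. Choosing $\rho$ uniform on the points $(\pm x,\pm y)$ shows that the triple is admissible.

Let $\mathcal M$ be the convex, weakly compact set of pairs $(P,Q)$ of probability measures on $[0,1]$ whose means add up to $1$. By Khinchine's theorem and (4.1), the continuous affine functional
$$
(P,Q)\mapsto\int\Phi\,\mathrm dP+\int\Psi\,\mathrm dQ-\Theta(1)
$$
is negative somewhere on $\mathcal M$. Hence it is negative at an extreme point.

Regard this extreme point as one measure on two disjoint copies of $[0,1]$. It is subject to three linear constraints: two total masses and the sum of the means. If it charged four disjoint sets, we could reweight them in two opposite directions while preserving the constraints, which is impossible at an extreme point. Thus one of $P,Q$ is a point mass, and the other is supported on at most two points. After exchanging $\varphi$ and $\psi$ if necessary, this contradicts Lemma 4. ∎

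## 5 Limits of the solution

### 5.1 The assumptions and the copula

**Example 3.** Both shape assumptions in Theorem 2 are needed.

(i) Let $\mu=\nu$ be uniform on $\{-1,1\}$. These laws are symmetric and satisfy (4.1) with $R=\sqrt6$. However, $X+Y$ is discrete under every coupling.

(ii) Let $\mu=\frac59\delta_0+\frac49\mathrm U(-1,1)$ and $\nu=\frac12\delta_{-1/3}+\frac12\mathrm U(-1/3,1)$. Both are unimodal with mean $0$. Their variances are $4/27$ and $5/27$, so (4.1) holds with $R=1$. Since $5/9+1/2>1$, every coupling has an atom at $(0,-1/3)$, so $X+Y$ is never uniform.

For the rectangular cost, one copula solves the problem for all integrable marginals. This feature is lost for the shorter-side cost, even within the scope of Theorem 2.

**Proposition 5.** *The circular copula is the only copula that induces a minimizer of (1.1) for every pair of uniform marginals. It does not induce a minimizer for $\mu=\nu=\frac12\delta_0+\frac12\mathrm U(-1,1)$.*

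*Proof.* The circular copula has the first property by Example 2(i). Conversely, let $(V_1,V_2)$ have $\mathrm U(-1,1)$ marginals and a copula with this property. By Theorem 2 and Fact 2, $aV_1\pm bV_2$ has the law of $aW_1\pm bW_2$ for all $a,b>0$. Hence $(V_1,V_2)$ and $(W_1,W_2)$ have the same characteristic function.

The second pair of marginals satisfies (4.1) with $R=1$, so $X+Y$ is uniform under every minimizer. Under $\pi_{\rm cir}$, however, $X=Y=0$ on the event $\{|W_1|,|W_2|<1/2\}$, which has positive probability. ∎

### 5.2 Marginals with larger supports

When (4.1) fails, Theorem 2 still gives upper bounds. Write $\mu_0\le_{\rm cx}\mu$ if $\int f\,\mathrm d\mu_0\le\int f\,\mathrm d\mu$ for all convex $f$.

**Proposition 6.** *Suppose that $\mu_0\le_{\rm cx}\mu$ and $\nu_0\le_{\rm cx}\nu$, where $\mu_0,\nu_0$ are symmetric unimodal and supported in $[-R_0,R_0]$ with $R_0=(3\operatorname{Var}\mu_0+3\operatorname{Var}\nu_0)^{1/2}>0$. Then*
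$$
\inf_{\pi\in\Pi(\mu,\nu)}\mathcal J(\pi)\le G(\mu)+G(\nu)-\frac{2R_0}3.
$$

*Proof.* By Theorem 2, there is a coupling $(X_0,Y_0)$ of $\mu_0,\nu_0$ with $X_0\pm Y_0\sim\mathrm U(-R_0,R_0)$. By Strassen (1965), there are mean-preserving Markov kernels taking $\mu_0$ to $\mu$ and $\nu_0$ to $\nu$. Applying them independently to $X_0$ and $Y_0$ gives a coupling $(X,Y)$ of $\mu,\nu$ with $\mathbb E[X\pm Y\mid X_0,Y_0]=X_0\pm Y_0$. Jensen's inequality gives $G(X\pm Y)\ge2R_0/3$, and Fact 1 completes the proof. ∎

**Example 4.** Let $\mu=\nu=\mathrm N(0,1)$, so that $G(\mu)=2/\sqrt\pi$ and $R=\sqrt6$. The right-hand side of (3.1) is approximately $0.6261$.

For an upper bound, replace each tail beyond $\pm1.58$ by a uniform piece that starts at the same point and has the same mass and mean. Call the result $\mu_0=\nu_0$. The right piece has height about $0.067$, below the normal density at $1.58$, so $\mu_0$ is unimodal. On each tail, the normal density minus the new density has sign pattern $+,-,+$, so $\mu_0\le_{\rm cx}\mu$.

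The support of $\mu_0$ ends at about $2.434$, and its variance is about $0.9906$, which gives $R_0\approx2.438$. Proposition 6 therefore applies, with upper bound approximately $0.6315$. The optimal cost lies in $[0.626,0.632]$, whereas the independent coupling costs about $0.661$.

## 6 Conclusion

For symmetric unimodal marginals with finite variances, the bound (1.2) is attained exactly under the support condition (4.1). The minimizers are then described by the laws of the sum and the difference, and no fixed copula plays the role of the diamond. Two questions remain open.

(i) What is the exact optimal cost when (4.1) fails, in particular for normal marginals?

(ii) Which asymmetric unimodal marginals attain (1.2)? Example 3(ii) shows that (4.1) alone is not enough.

## References

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

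Gardner, R. J. (1988). Relative width measures and the plank problem. *Pacific Journal of Mathematics*, 135, 299–312.

Mao, T., Wang, B. and Wang, R. (2019). Sums of standard uniform random variables. *Journal of Applied Probability*, 56, 918–936.

Perlman, M. D. and Wellner, J. A. (2011). Squaring the circle and cubing the sphere: Circular and spherical copulas. *Symmetry*, 3, 574–599.

Plackett, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika*, 34, 120–122.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

Wang, B. and Wang, R. (2016). Joint mixability. *Mathematics of Operations Research*, 41, 808–826.

Wang, R. and Zhang, Z. (2025). Quadratic-form optimal transport. arXiv:2501.04658.

Wang, R. and Zhang, Z. (2026). Diamond transports in quadratic-form and distorted optimal transport. arXiv:2607.22589.

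Zimin, A. P. (2020). On existence of measure with given marginals supported on a hyperplane. arXiv preprint.

## Appendix A: Omitted proofs from Section 4

Fix an admissible triple $(\varphi,\psi,\theta)$. For a polynomial $f$, write $f[r,r']=(f(r)-f(r'))/(r-r')$, understood as the derivative when $r=r'$.

For any constants $\kappa,c_1,c_2$, the triple $(3\kappa x^2+c_1,\ 3\kappa y^2+c_2,\ 3\kappa z^2+c_1+c_2)$ satisfies (4.2) with equality. Subtracting it preserves admissibility and changes $(\Phi,\Psi,\Theta)$ to
$$
\big(\Phi(s)-\kappa s-c_1,\quad\Psi(s)-\kappa s-c_2,\quad\Theta(s)-\kappa s-c_1-c_2\big). \tag{A.1}
$$
The inequalities in Lemma 4 and in Lemma 7 below are unaffected by this change.

### A.1 Averages along segments

Fix $L,h\in(0,1]$, and set
$$
H(z)=z\,\Theta[L^2,z^2],\qquad J(z)=z\,\Phi[L^2,z^2],\qquad\Delta=\Phi(L^2)+\Psi(h^2)-\Theta(L^2).
$$
Both $H$ and $J$ are odd. Since $\int_0^z\theta=z\,\Theta(z^2)$, the average of $\theta$ over the interval with endpoints $z$ and $\omega\in\{-L,L\}$ is
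$$
\frac{z\,\Theta(z^2)-\omega\,\Theta(L^2)}{z-\omega}=\Theta(L^2)+(z+\omega)H(z).
$$
The right-hand side remains valid at $z=\omega$ by continuity. The same formula holds for $\varphi$, with $\Phi$ and $J$.

For $x\in[0,1]$, average (4.2) over the segment from $(\omega,0)$ to $(x,h)$. This gives
$$
\Delta+(x+\omega)J(x)\ge\tfrac12\big((x+h+\omega)H(x+h)+(x-h+\omega)H(x-h)\big).
$$
Both sides are affine in $\omega$, so the inequality holds for all $\omega\in[-L,L]$. The choices $\omega=-x$ and $\omega=h-x$ yield, respectively,
$$
\Delta\ge\tfrac h2\big(H(x+h)-H(x-h)\big)\qquad\text{if }x\le L, \tag{A.2}
$$
$$
\Delta+hJ(x)\ge hH(x+h)\qquad\text{if }|x-h|\le L. \tag{A.3}
$$

### A.2 A secant inequality

Let $\ell_{m,r}(u)=\Theta(m)+(u-m)\Theta[m,r]$ be the secant line of $\Theta$ through $m$ and $r$.

**Lemma 7.** *Let $s,t\in(0,1]$ and $m=\max\{s,t\}$. If $\min\{s,t\}\le r\le(\sqrt s+\sqrt t)^2$, then*
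$$
\Phi(s)+\Psi(t)\ge\ell_{m,r}(s+t).
$$

*Proof.* By symmetry, assume $s\ge t$. Put $L=\sqrt s$, $h=\sqrt t$ and $e=\sqrt r$, so that $h\le L$ and $h\le e\le L+h$. Using (A.1), arrange that $\Phi(s)=\Psi(t)=\Theta(s)=0$, which is possible because $t>0$. Then $\Delta=0$, and the claim becomes $H(e)\le0$.

By (A.2),
$$
H(x+h)\le H(x-h),\qquad0\le x\le L. \tag{A.4}
$$
Taking $x=0$ and using that $H$ is odd, we get $H(h)\le0$. Repeated use of (A.4) lowers $e$ in steps of $2h$, so it suffices to treat $h<e<3h$. Write $e=x+h$, where $0<x<2h$ and $x\le L$. Note that $|x-h|<h\le L$.

Suppose that $H(e)>0$. Then $H(x-h)>0$ by (A.4), and $J(x)\ge H(e)$ by (A.3). The latter gives
$$
\Phi(x^2)=-\frac{L^2-x^2}{x}\,J(x)\le-\frac{L^2-x^2}{x}\,H(e). \tag{A.5}
$$
Let $B(z)=\int_0^z\theta=(z^2-L^2)H(z)$. The signs found above give $B(h)\ge0$ and $B(x-h)\le0$.

Now average (4.2) over the segment from $(0,-h)$ to $(x,h)$. Along it, the sum of the coordinates runs from $-h$ to $e$, and their difference runs from $h$ to $x-h$. Since $\Psi(h^2)=0$,
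$$
\Phi(x^2)\ge\frac{B(e)+B(h)}{2(x+2h)}+\frac{B(h)-B(x-h)}{2(2h-x)}\ge-\frac{L^2-e^2}{2(x+2h)}\,H(e).
$$
Comparing with (A.5) and dividing by $H(e)$, we obtain
$$
\frac{L^2-x^2}{x}\le\frac{L^2-e^2}{2(x+2h)}<\frac{L^2-x^2}{2(x+2h)}\le\frac{L^2-x^2}{x},
$$
a contradiction. ∎

### A.3 Proof of Lemma 4

If $s_1=s_2$ or $p\in\{0,1\}$, the claim follows from (4.3). Otherwise we may assume $s_1<s_2$ and $0<p<1$, so that
$$
s_1+t<1<s_2+t\qquad\text{and}\qquad0<t<1.
$$
Here $p$ is a continuous function of $(s_1,s_2,t)$, so we may also assume $0<s_1<s_2<1$. Using (A.1), arrange that
$$
\Phi(s_1)=\Phi(s_2)=\Psi(t)=0.
$$
Suppose, for a contradiction, that $\Theta(1)>0$. Write $a_i=\sqrt{s_i}$, $b=\sqrt t$ and $m_i=\max\{s_i,t\}$. Let $I$ be the closed interval with endpoints $s_2$ and $t$.

*Step 1: $\Theta>0$ on $I$, and $s_2<s_1+t$.* Since $(a_2+b)^2>1$, Lemma 7 gives $\ell_{m_2,r}(s_2+t)\le0$ for every $r\in[\min I,1]$.

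The line $\ell_{m_2,1}$ is positive at $1$ and nonpositive at $s_2+t>1$. It is therefore decreasing, and $\Theta(m_2)>0$ because $m_2<1$. For $r\in I$, the line $\ell_{m_2,r}$ is then positive at $m_2$ and nonpositive at $s_2+t>m_2$. It is also decreasing, so $\Theta(r)=\ell_{m_2,r}(r)>0$.

By (4.3), $\Theta(s_1+t)\le0$, so $s_1+t\notin I$. Since $s_1+t>t$, this forces $s_1+t>s_2$.

*Step 2: $a_1<1-b$.* If $a_1+b\ge1$, Lemma 7 gives $\ell_{m_1,1}(s_1+t)\le0$. However, $m_1\in I$, so this line is positive at both $m_1$ and $1$. As $m_1<s_1+t<1$, this is impossible.

*Step 3: the remaining parameters.* Steps 1 and 2 give
$$
1-b^2<a_2^2<b^2+(1-b)^2,
$$
and comparing the outer terms shows that $b>2/3$. For such $b$,
$$
1-b^2>4(1-b)^2\qquad\text{and}\qquad\frac{(1+b)^2}{4}-b^2-(1-b)^2=\frac{(7b-3)(1-b)}4>0.
$$
Hence $2(1-b)<a_2<(1+b)/2$. With $y=1-a_2$, it follows that
$$
y>\frac{1-b}2,\qquad y+a_1<b,\qquad|y-a_2|<b. \tag{A.6}
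$$

*Step 4: two incompatible bounds on $\Psi[t,y^2]$.* Let $r=s_1+y^2$, so that $s_1<r<t$ by (A.6). Lemma 7 applied to $(s_1,t)$ gives $\Theta[t,r]\le-\Theta(t)/s_1$. Together with (4.3) at $(s_1,y^2)$, this yields
$$
\Psi(y^2)\ge\Theta(r)=\Theta(t)-(t-r)\Theta[t,r]\ge\frac{t-y^2}{s_1}\,\Theta(t).
$$
Since $\Psi(t)=0$, we conclude that
$$
\Psi[t,y^2]\le-\frac{\Theta(t)}{s_1}. \tag{A.7}
$$

Next apply (A.3) with $\varphi$ and $\psi$ exchanged, taking $L=b$, $h=a_2$ and $x=y$. This is allowed by (A.6). Here $\Delta=-\Theta(t)$ and $x+h=1$, so
$$
-\frac{\Theta(t)}{a_2}+y\,\Psi[t,y^2]\ge\Theta[t,1]>-\frac{\Theta(t)}{1-t}.
$$
Substitute (A.7) and divide by $\Theta(t)$, which is positive by Step 1. We obtain
$$
\frac1{a_2}+\frac y{s_1}<\frac1{1-b^2}=\frac1{2(1+b)}+\frac1{2(1-b)}.
$$
On the other hand, $1/a_2>1>1/(2(1+b))$, while $y/s_1>1/(2(1-b))$ by (A.6) and Step 2. This contradiction shows that $\Theta(1)\le0$, which proves Lemma 4. ∎
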